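# Optimal Bounds on the Top Cycle of Random Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The top cycle of a tournament contains all $n$ alternatives exactly when the tournament is strongly connected. Saile and Suksompong proved that this happens with high probability if the edges are oriented independently with probabilities in $[p,1-p]$ and $np\to\infty$. We strengthen their theorem in three ways. First, for every $n$ and every $p\le 1/2$, we show that among these distributions the Condorcet random model makes the size of the top cycle stochastically smallest. This determines the worst-case probability of excluding an alternative exactly. Second, for independent edges with arbitrary probabilities, we show that the probability of excluding an alternative lies between $1/\mathcal E$ and $O((1+\log\mathcal E)/\mathcal E)$, where $\mathcal E$ is an energy defined by the edge probabilities. Both bounds are tight up to constant factors, and they give a necessary and sufficient condition for all alternatives to be selected with high probability. Third, we show that $np\to\infty$ suffices without independence, provided that each orientation of each edge has probability at least $p$ conditionally on all other edges.

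## 1 Introduction

A tournament records the winner of every pairwise comparison among a set of alternatives. Its *top cycle* is the smallest nonempty set of alternatives that beat all the others. The top cycle tells us nothing when it contains every alternative, so one would like to know which distributions over tournaments make this likely.

The classical answers concern two special distributions. In the *uniform random model*, each edge is oriented by a fair coin. In the *Condorcet random model*, the alternatives are ranked, and each comparison is independently an upset with the same probability $p\le 1/2$. Saile and Suksompong (2018) allowed each edge its own probability in $[p,1-p]$. Their main theorem says that, if the edges are independent and $np\to\infty$, then the top cycle selects all $n$ alternatives with high probability. For $p=c/n$ with $c\ge 10$ and $n$ large, their proof bounds the probability of failure by $16ce^{-c/2}$.

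The order $1/n$ in this theorem cannot be lowered, but three questions remain. The first is which distribution is actually the worst. The Condorcet random model maximizes the union bound used by Saile and Suksompong, but this does not show that it maximizes the probability itself. The second, which they raised, is what happens when some edge probabilities leave the range $[p,1-p]$. The third is whether the edges need to be independent.

In this paper, we answer all three questions. In Section 3, we prove that the Condorcet random model is the exact worst case among independent distributions with probabilities in $[p,1-p]$, for every $n$ and $p$. The comparison holds for the whole distribution of the size of the top cycle, and more generally for every Schur-convex function of the outdegrees. For $p=c/n$, the worst-case failure probability therefore tends to $2e^{-c}-e^{-2c}$. In Section 4, we keep independence and remove the range altogether. We determine the failure probability up to a factor logarithmic in its reciprocal, and so characterize the edge probabilities for which it vanishes. In Section 5, we keep the range, now as a condition on each edge given all the others, and remove independence. The threshold stays at $1/n$.

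### 1.1 Related Work

Moon and Moser (1962) showed that a uniform random tournament is strongly connected with high probability. Łuczak, Ruciński, and Gruszka (1996) found the threshold $1/n$ in the Condorcet random model, together with the limiting probability $(1-e^{-c})^2$ at $p=c/n$. Archer et al. (2020) counted strongly connected tournaments by their number of upsets, which amounts to an exact recurrence for that model. Our first theorem turns these formulas into optimal bounds for the model of Saile and Suksompong.

Two other works obtain stronger structural conclusions above the threshold. Krivelevich, Kwan, and Sudakov (2016) showed that randomly reorienting $\omega(n/(d+1))$ random edges of a tournament with all indegrees and outdegrees at least $d$ produces any fixed number of edge-disjoint Hamiltonian cycles with high probability. Manurangsi and Suksompong (2022) showed that under the hypotheses of Saile and Suksompong, with high probability every alternative reaches every other in at most six steps. Our results concern the probability and the hypotheses instead. We know of no earlier work that identifies the worst distribution or gives a necessary and sufficient condition for arbitrary independent edges.

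We borrow several ideas. The compression in Section 3 is a version for random tournaments of an operation that Kelmans (1981) and Satyanarayana, Schoppmann, and Suffel (1992) used for the reliability of undirected networks. The reduction to extreme probabilities and the extremal statement in Lemma 3 come from Saile and Suksompong (2018). Lemma 4 is an instance of the capacity estimate of Benjamini, Pemantle, and Peres (1995). We also use uncrossing and the representation of quadratic functions by network cuts (Picard and Ratliff, 1975), both standard in combinatorial optimization.

## 2 Preliminaries

A tournament $T$ on $A=\{1,\dots,n\}$, where $n\ge2$, has one directed edge between each pair of alternatives. We say that $i$ *dominates* $j$ if the edge points from $i$ to $j$, and that a set dominates a disjoint set if this holds for all pairs of their members. A set $B$ is *dominant* if it dominates $A\setminus B$. A *cut* is a nonempty proper subset of $A$. We write $T[B]$ for the restriction of $T$ to $B$.

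The strongly connected components of $T$ are linearly ordered by domination, and the dominant sets are the unions of initial segments of this order. The top cycle $TC(T)$ is the first component. Thus $TC(T)\ne A$ if and only if some cut is dominant.

Let $\deg T=(\deg_T(1),\dots,\deg_T(n))$ be the vector of outdegrees, and let $b_T(B)$ be the number of edges entering $B$. If $|B|=k$, then
$$b_T(B)=\binom k2+k(n-k)-\sum_{i\in B}\deg_T(i).\tag{1}$$

We consider two random models.

- **Independent model.** For a matrix $P=(p_{ij})_{i\ne j}$ with entries in $[0,1]$ and $p_{ij}+p_{ji}=1$, alternative $i$ dominates $j$ with probability $p_{ij}$, independently over pairs. For $0\le p\le1/2$, we call $P$ *$p$-bounded* if its entries lie in $[p,1-p]$. The Condorcet random tournament $C_{n,p}$ has $p_{ij}=1-p$ for all $i<j$.
- **Dependent model with parameter $p\in(0,1/2]$.** The distribution is arbitrary, except that each orientation of each edge has probability at least $p$ conditionally on the orientations of all other edges.

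In the independent model, the probability that $B$ is dominant is
$$\pi(B)=\prod_{i\in B,\ j\notin B}p_{ij}.$$
In particular, $\pi(\emptyset)=\pi(A)=1$. Let $d_i=\sum_{j\ne i}p_{ji}$ be the expected indegree of $i$. Since $p_{ij}\le e^{-p_{ji}}$, we have
$$\pi(B)\le\exp\Big(\binom{|B|}2-\sum_{i\in B}d_i\Big).\tag{2}$$

A vector $\mathbf x$ *majorizes* a vector $\mathbf y$ of the same length and sum if, for every $k$, the $k$ largest entries of $\mathbf x$ sum to at least as much as those of $\mathbf y$. A real function $\Phi$ is *Schur-convex* if $\Phi(\mathbf x)\ge\Phi(\mathbf y)$ whenever $\mathbf x$ majorizes $\mathbf y$. Such a function is invariant under permuting coordinates.

For $0\le x\le1$, the Gaussian binomial coefficient is
$$\binom nk_x=\prod_{i=1}^k\frac{1+x+\dots+x^{n-i}}{1+x+\dots+x^{i-1}}.$$
It equals $\sum_{|B|=k}x^{b_W(B)}$ for a transitive tournament $W$ on $n$ alternatives (see Archer et al., 2020, Lemma 1). For $x<1$, the product formula shows that it is at most
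$$\Gamma(x):=\prod_{i\ge1}(1-x^i)^{-1}<\infty.$$

Logarithms are natural unless a base is shown. "With high probability" means with probability tending to 1 as $n\to\infty$.

## 3 The Worst Case

In this section, we show that the Condorcet random model is the worst case among $p$-bounded matrices (Theorem 1). We then read off the optimal form of the bound of Saile and Suksompong (Corollary 1).

**Theorem 1.** *Let $n\ge2$ and $0\le p\le1/2$. Let $T$ follow the independent model with a $p$-bounded matrix. For every Schur-convex function $\Phi$,*
$$\mathbb E[\Phi(\deg T)]\le\mathbb E[\Phi(\deg C_{n,p})].$$
*In particular, for every $m\in\{1,\dots,n\}$,*
$$\Pr[|TC(T)|\le m]\le\Pr[|TC(C_{n,p})|\le m].$$

At $p=0$, this is the observation of Landau (1953) that the outdegree vector of a transitive tournament majorizes that of any other. Saile and Suksompong apply this observation to the tournament of likelier outcomes, which controls the expected number of dominant cuts. Theorem 1 compares the random outdegree vectors themselves.

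The proof modifies two alternatives at a time. One of them receives the better of their two winning probabilities against every opponent. After suitable conditioning, the only effect is to align the biases of some independent random signs. The first lemma, proved in the appendix, says that this moves the sum of the signs away from zero.

**Lemma 1.** *Let $\xi_1,\dots,\xi_r$ and $\xi'_1,\dots,\xi'_r$ be two families of independent $\{-1,1\}$-valued random variables with $\mathbb E[\xi_i']=|\mathbb E[\xi_i]|$. For every nondecreasing function $\psi$,*
$$\mathbb E\Big[\psi\Big(\Big|\sum_i\xi_i\Big|\Big)\Big]\le\mathbb E\Big[\psi\Big(\Big|\sum_i\xi'_i\Big|\Big)\Big].$$

**Definition 1.** For distinct $u,v\in A$, the *compression of $P$ from $v$ to $u$* is the matrix $P'$ with $p'_{uv}=\max(p_{uv},p_{vu})$ and
$$p'_{uw}=\max(p_{uw},p_{vw}),\qquad p'_{vw}=\min(p_{uw},p_{vw})\qquad(w\ne u,v).$$
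The reverse entries are determined by $p'_{ij}+p'_{ji}=1$, and all other entries are unchanged.

**Lemma 2.** *If $\Phi$ is Schur-convex, then compression does not decrease $\mathbb E[\Phi(\deg T)]$.*

*Proof.* For $w\ne u,v$, let $N_w\in\{0,1,2\}$ be the number of alternatives in $\{u,v\}$ that dominate $w$. Condition on all the $N_w$ and on $T[A\setminus\{u,v\}]$. These data have the same distribution under $P$ and $P'$. They determine $\deg_T(w)$ for all $w\ne u,v$, as well as $\deg_T(u)+\deg_T(v)$. By Schur-convexity, $\Phi(\deg T)$ is then a nondecreasing function of $|\deg_T(u)-\deg_T(v)|$.

For $w\ne u$, let $\xi_w=1$ if $u$ dominates $w$, and $\xi_w=-1$ otherwise. We have
$$\deg_T(u)-\deg_T(v)=\xi_v+\sum_{w:\,N_w=1}\xi_w,$$
and the signs on the right are conditionally independent. Under $P$, the conditional mean of $\xi_v$ is $p_{uv}-p_{vu}$. When $N_w=1$, that of $\xi_w$ is
$$\frac{p_{uw}-p_{vw}}{p_{uw}(1-p_{vw})+p_{vw}(1-p_{uw})}.$$
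Passing to $P'$ replaces each mean by its absolute value. Apply Lemma 1 and average over the conditioning. ∎

*Proof of Theorem 1.* There is nothing to prove if $p=1/2$, so let $p<1/2$. The expectation is affine in each variable $p_{ij}$ with $i<j$. Its maximum over $p$-bounded matrices is therefore attained at a matrix with entries in $\{p,1-p\}$. Encode such a matrix by the tournament $U$ in which $i$ dominates $j$ when $p_{ij}=1-p$. Among the maximizers of this form, choose one for which $\sum_i\deg_U(i)^2$ is largest.

Suppose that $U$ has a directed cycle. Outdegrees cannot strictly decrease all the way around it, so $U$ has an edge from some $v$ to some $u$ with $\deg_U(u)\ge\deg_U(v)$. Compress from $v$ to $u$. The new matrix has entries in $\{p,1-p\}$, and it is again a maximizer by Lemma 2. In its tournament, the outdegree of $u$ has risen by some $t$, that of $v$ has fallen by $t$, and the others are unchanged. Here $t\ge1$, because the edge between $u$ and $v$ has been reversed. The sum of squares has increased by
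$$2t(\deg_U(u)-\deg_U(v))+2t^2>0,$$
a contradiction. Hence $U$ is transitive, and the matrix is that of $C_{n,p}$ up to relabeling.

For the second statement, (1) shows that $|TC(T)|\le m$ if and only if, for some $1\le k\le m$, the $k$ largest outdegrees sum to at least $\binom k2+k(n-k)$. The indicator of this condition is Schur-convex. ∎

Let $\sigma_n(p)$ be the minimum of $\Pr[TC(T)=A]$ over all $p$-bounded matrices, and let $\sigma_1(p)=1$. Put
$$Z_{n,k}=(1-p)^{k(n-k)}\binom nk_{p/(1-p)}.$$
A tournament has at most one dominant set of each size, so $Z_{n,k}$ is the probability that $C_{n,p}$ has a dominant set of size $k$.

**Corollary 1.** *Let $0\le p\le1/2$.*

1. *For every $n\ge2$, we have $\sigma_n(p)=1-\sum_{k=1}^{n-1}Z_{n,k}\,\sigma_k(p)$.*
2. *For every constant $c>0$, we have $\sigma_n(c/n)\to(1-e^{-c})^2$.*
3. *If $np\to\infty$, then $1-\sigma_n(p)=(2+o(1))\sum_{i=0}^{n-1}p^i(1-p)^{n-1-i}$.*

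*Proof.* By Theorem 1, $\sigma_n(p)=\Pr[TC(C_{n,p})=A]$. A nonempty set is the top cycle exactly when it is dominant and induces a strongly connected tournament. These two events are independent, which gives part 1, the recurrence of Archer et al. (2020). Part 2 follows from the limit of Łuczak et al. (1996) quoted in Section 1.1.

For part 3, let $\eta=(1-p)^n\to0$, $x=p/(1-p)$, and $y=1+x+\dots+x^{n-1}$. If $p\le1/3$, then $y\le2$. Otherwise, $y\le n$ and $\eta\le(2/3)^n$. Thus $y=\eta^{-o(1)}$. The product formula gives
$$Z_{n,k}=Z_{n,n-k}\le\big(y(1-p)^{n-k}\big)^k.$$
This is at most $16y^2\eta^2$ for $k=2$, and at most $(y\sqrt\eta)^k$ for $3\le k\le n/2$. Hence $\sum_{k=2}^{n-2}Z_{n,k}=o(\eta)$, whereas $Z_{n,1}\ge\eta$.

Deleting an alternative from $C_{n,p}$ leaves a copy of $C_{n-1,p}$. Dominant sets of sizes $1$ and $n-1$ therefore exist simultaneously with probability $Z_{n,1}Z_{n-1,1}\le4y\eta Z_{n,1}=o(Z_{n,1})$. It follows that $1-\sigma_n(p)=(2+o(1))Z_{n,1}$, as claimed. ∎

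We also record the counting inequality behind the proof of Saile and Suksompong, which we need in both of the remaining sections.

**Lemma 3.** *For every tournament $U$, every $k\ge0$, and every $0<x<1$, we have $\sum_{|B|=k}x^{b_U(B)}\le\Gamma(x)$.*

*Proof.* Let $U$ have $n$ alternatives. We may assume that $0<k<n$. Reverse each edge of $U$ independently with probability $p=x/(1+x)$. The result has a dominant set of size $k$ with probability $(1-p)^{k(n-k)}\sum_{|B|=k}x^{b_U(B)}$. By (1) and Theorem 1, this is at most $Z_{n,k}$. The sum is therefore at most $\binom nk_x\le\Gamma(x)$. ∎

## 4 Arbitrary Edge Probabilities

In this section, the edges are independent but $P$ is arbitrary; it may even have entries equal to 0 or 1. We estimate the probability that the top cycle excludes an alternative (Theorem 2), derive a simple sufficient condition (Corollary 2), and show that the estimate is tight (Proposition 1).

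**Definition 2.** Given an ordering of $A$, let $B_k$ consist of its first $k$ alternatives. For $1\le k\le l\le n-1$, put
$$\kappa_{kl}=\kappa_{lk}=\prod_{i\in B_k,\ j\notin B_l}\frac1{p_{ij}}.$$
The *energy* of $P$ is
$$\mathcal E(P)=\inf\sum_{k,l=1}^{n-1}\nu_k\nu_l\kappa_{kl}\ \in[1,\infty],$$
where the infimum is over all orderings and all probability vectors $(\nu_1,\dots,\nu_{n-1})$. We use the conventions $1/0=\infty$ and $0\cdot\infty=0$.

**Theorem 2.** *There is an absolute constant $K$ such that the following holds. If $T$ follows the independent model with any matrix $P$, and $\mathcal E=\mathcal E(P)$, then*
$$\frac1{\mathcal E}\le\Pr[TC(T)\ne A]\le K\,\frac{1+\log\mathcal E}{\mathcal E},$$
*where both bounds are read as $0$ if $\mathcal E=\infty$. Consequently, for any sequence of matrices $P_n$, the top cycle selects all alternatives with high probability if and only if $\mathcal E(P_n)\to\infty$.*

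The diagonal entries $\kappa_{kk}=1/\pi(B_k)$ describe individual cuts. The other entries account for edges that enter several cuts at once. Some such information is necessary, since no criterion can depend only on the numbers $\pi(B)$.

**Example 1.** Take $m\ge2$ cyclic triangles, each dominating all later ones, and let $\varepsilon=m^{-1/2}$. In one distribution, reverse a single specified edge between the first and last triangles with probability $1-\varepsilon$. In another, do this independently for one edge between each pair of consecutive triangles. In both, $\pi(B)=\varepsilon$ for the $m-1$ cuts that are unions of initial triangles, and $\pi(B)=0$ for all other cuts. Yet $\Pr[TC(T)\ne A]$ is $\varepsilon\to0$ in the first distribution and $1-(1-\varepsilon)^{m-1}\to1$ in the second.

For a family $\mathcal F$ of sets, let $h(\mathcal F)$ be the probability that some member of $\mathcal F$ is dominant. Let $\rho$ be the maximum of $h(\mathcal F)$ over all *chains* of cuts, that is, families of cuts totally ordered by inclusion. Energy measures $\rho$ within a factor of two, by an argument of Benjamini et al. (1995) that we include in the appendix.

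**Lemma 4.** *We have $1/\mathcal E\le\rho\le2/\mathcal E$.*

The main task is to show that one fixed chain, with at most $n-1$ cuts, accounts for all $2^n-2$ cuts up to a logarithmic factor:
$$\Pr[TC(T)\ne A]=O(\rho\ell),\qquad\text{where }\ell=1+\log(1/\rho).\tag{3}$$
All implied constants in this section are absolute. Both $\Pr[TC(T)\ne A]$ and $\rho\ell$ are continuous in $P$, where $\rho\ell$ is read as 0 when $\rho=0$. In proving (3), and in Lemmas 5–7, we may therefore assume that $0<p_{ij}<1$ for all $i\ne j$.

Our plan is to send every set to a nearby set that is at least as likely to be dominant, called its peak. The peaks turn out to form a chain. Cuts whose peak is $\emptyset$ or $A$ are handled by a union bound, which costs the factor $\ell$. Every other cut is compared with its peak by first adding alternatives and then removing alternatives, and each of these steps costs a constant factor.

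We start with a local version of Lemma 3.

**Lemma 5.** *Let $L\subseteq R\subseteq A$ and $\gamma,M>0$. Suppose that $\pi(B)\gamma^{|B|}\le M$ whenever $L\subseteq B\subseteq R$. Then for every $k$ and every $t>0$,*
$$\sum_{L\subseteq B\subseteq R,\ |B|=k}\left(\frac{\pi(B)\gamma^k}{M}\right)^t\le\Gamma(2^{-t}).$$

*Proof.* Put $V=R\setminus L$ and $w_{ij}=-\log p_{ij}$. For $X\subseteq V$, define
$$g(X)=-\log\big(\pi(L\cup X)\gamma^{|L\cup X|}/M\big)\ge0.$$
Expanding the product gives real numbers $\alpha$ and $\alpha_i$ such that
$$g(X)=\alpha+\sum_{i\in X}\alpha_i+\sum_{i\in X,\ j\in V\setminus X}w_{ij}.$$
Build a network on $V$ with an additional source and sink. The arc from $i$ to $j$ has capacity $w_{ij}$, the arc from $i$ to the sink has capacity $\max(\alpha_i,0)$, and the arc from the source to $i$ has capacity $\max(-\alpha_i,0)$. The capacity leaving the set formed by $X$ and the source is $g(X)$ plus a constant.

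Take a maximum flow, and let $w'_{ij}\ge0$ be the residual capacities. By the max-flow min-cut theorem, the residual capacity leaving the same set is $g(X)-\min g$. Since $\min g\ge0$,
$$g(X)\ge\sum_{i\in X,\ j\in V\setminus X}w'_{ij}.$$
Moreover, $w'_{ij}+w'_{ji}=w_{ij}+w_{ji}\ge\log4$, because $p_{ij}p_{ji}\le1/4$. We can thus choose a tournament $U$ on $V$ in which $j$ dominates $i$ only if $w'_{ij}\ge\log2$. Then $g(X)\ge b_U(X)\log2$ for all $X$, and Lemma 3 with $x=2^{-t}$ gives the result. ∎

Taking $L=\emptyset$, $R=A$, and $\gamma=M=1$, we get
$$\sum_{|B|=k}\pi(B)^{1/2}=O(1)\quad\text{for every }k.\tag{4}$$

**Lemma 6.** *For $1\le k\le n/2$, the sum of $\pi(B)$ over all cuts of size $k$ or $n-k$ is $O(\rho(1+\ell/k^2))$.*

*Proof.* Reversing all edges replaces dominant sets by their complements and preserves $\rho$, so it suffices to treat size $k$. By (4), the cuts with $\pi(B)\le\rho^2$ contribute $O(\rho)$.

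If $\pi(B)>\rho^2$, then (2) shows that the average of $d_i$ over $B$ is at most $(k-1)/2+2\ell/k$. At least half of $B$ then lies in
$$H=\{i:d_i\le k+4\ell/k\}.$$
Since $\sum_{i\in H}d_i\ge\binom{|H|}2$, we have $|H|\le3k+8\ell/k$. Each such $B$ has at least $kn/4$ pairs $(a,z)$ with $a\in B\cap H$ and $z\notin B$.

Now fix distinct $a$ and $z$. Every set containing $a$ but not $z$ is a cut, and so is dominant with probability at most $\rho$. Apply Lemma 5 with $L=\{a\}$, $R=A\setminus\{z\}$, $\gamma=t=1$, and $M=\rho$. It shows that the sum of $\pi(B)$ over such sets of size $k$ is $O(\rho)$. By double counting, the cuts with $\pi(B)>\rho^2$ contribute at most
$$\frac4{kn}\cdot|H|\,n\cdot O(\rho)=O\big(\rho(1+\ell/k^2)\big).\qquad∎$$

We next define the peaks. For any sets $B$ and $D$, comparing factors gives
$$\pi(B)\pi(D)=\pi(B\cup D)\,\pi(B\cap D)\prod_{i\in B\setminus D,\ j\in D\setminus B}p_{ij}p_{ji},$$
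and therefore
$$4^{|B\setminus D|\,|D\setminus B|}\,\pi(B)\pi(D)\le\pi(B\cup D)\,\pi(B\cap D).\tag{5}$$

**Definition 3.** Let $\lambda=4^{1/3}$, and fix a linear order on the subsets of $A$. For $B\subseteq A$, let $\phi(B)$ be the first set $S\subseteq A$ that maximizes $\pi(S)\lambda^{-|S\triangle B|}$, where $\triangle$ denotes symmetric difference. A set $S$ is a *peak* if $\phi(S)=S$.

Both $\emptyset$ and $A$ are peaks. By definition, if $S=\phi(B)$, then
$$\pi(X)\le\lambda^{|X\triangle B|-|S\triangle B|}\,\pi(S)\quad\text{for all }X\subseteq A.\tag{6}$$

**Lemma 7.**

*(a) If $S=\phi(B)$ and $B\cap S\subseteq G\subseteq B\cup S$, then $\phi(G)=S$. In particular, $S$ is a peak.*

*(b) If $S=\phi(G)$ and $D$ is a peak with $G\not\subseteq D$, then*
$$\pi(G)\le\lambda^{-|G\triangle S|-|D\setminus G|}\,\pi(S).$$
*In particular, the peaks are totally ordered by inclusion.*

*(c) Let $S$ be a peak and $r\ge0$. Consider the sets $G$ that are subsets or supersets of $S$ and satisfy $\phi(G)=S$ and $\pi(G)\le\lambda^{-r}\pi(S)$. The sum of $\pi(G)$ over these sets is $O(\lambda^{-r/4}\pi(S))$.*

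*Proof.* (a) We have $|S\triangle B|=|S\triangle G|+|G\triangle B|$. For every $X$, the triangle inequality and the choice of $S$ give
$$\pi(X)\lambda^{-|X\triangle G|}\le\lambda^{|G\triangle B|}\,\pi(X)\lambda^{-|X\triangle B|}\le\pi(S)\lambda^{-|S\triangle G|}.$$
So $S$ is a maximizer for $G$, and every maximizer for $G$ is also one for $B$. Hence $S$ is the first maximizer for $G$.

(b) Let $b=|D\setminus G|$. We apply (5), using $|G\setminus D|\ge1$, and then apply (6) once for $G$ and once for $D$:
$$\lambda^{3b}\pi(G)\pi(D)\le\pi(G\cup D)\,\pi(G\cap D)\le\lambda^{b-|G\triangle S|}\pi(S)\cdot\lambda^b\pi(D).$$
This proves the inequality. If $G$ is itself a peak, the inequality forces $b=0$, so $D\subseteq G$.

(c) Write $f(G)=\pi(G)/\pi(S)$. As $S$ is a peak, (6) gives $f(G)\lambda^{-|G\triangle S|}\le1$ for all $G$. Lemma 5 thus applies to the subsets of $S$ with $\gamma=\lambda$, and to the supersets of $S$ with $\gamma=1/\lambda$, in both cases with $M=\pi(S)\gamma^{|S|}$. For each $j$, it shows that the sum of $(f(G)\lambda^{-j})^{1/4}$ over the subsets and supersets $G$ with $|G\triangle S|=j$ is $O(1)$.

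If $G$ is also one of the sets in the statement, then $f(G)\le\lambda^{-r}$, and $f(G)\le\lambda^{-j}$ by (6) with $X=B=G$. Hence
$$f(G)=f(G)^{1/4}f(G)^{1/2}f(G)^{1/4}\le\lambda^{-r/4}\lambda^{-j/4}\big(f(G)\lambda^{-j}\big)^{1/4}.$$
Sum over $G$ and then over $j\ge0$. ∎

*Proof of Theorem 2.* Clearly $\Pr[TC(T)\ne A]\ge\rho$. By Lemma 4, it remains to prove (3). Let $\mathcal C$ be the family of peaks other than $\emptyset$ and $A$. By Lemma 7(b), it is a chain of cuts, so $h(\mathcal C)\le\rho$. Define also
$$\mathcal G=\{G\subseteq A:\phi(G)\in\mathcal C\text{ and }\phi(G)\subseteq G\},$$
and note that $\mathcal C\subseteq\mathcal G$. The following three claims together give (3).

*Claim 1: The probability that $TC(T)$ is a cut $B$ with $\phi(B)\in\{\emptyset,A\}$ is $O(\rho\ell)$.*

Group these cuts by $k=\min(|B|,n-|B|)$, and put $k_0=\lceil2\ell/\log\lambda\rceil$. By Lemma 6, those with $k\le k_0$ contribute at most
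$$\sum_{k=1}^{k_0}O\big(\rho(1+\ell/k^2)\big)=O(\rho\ell).$$
For the others, (6) gives $\pi(B)\le\lambda^{-k}$. By (4), they contribute at most $\sum_{k>k_0}O(\lambda^{-k/2})=O(e^{-\ell})=O(\rho)$.

*Claim 2: The probability that $\phi(TC(T))\in\mathcal C$ is $O(h(\mathcal G))$.*

Let $B$ be a set with $S=\phi(B)\in\mathcal C$. Put $G=B\cup S$, $I=B\cap S$, and $r=|G\setminus B|=|S\setminus I|$. By Lemma 7(a), $\phi(G)=\phi(I)=S$. In particular, $G\in\mathcal G$, and $\pi(I)\le\lambda^{-r}\pi(S)$ by (6). The pair $(G,I)$ determines $B=I\cup(G\setminus\phi(G))$.

Let $Q_{G,r}$ be the event that $T[G]$ has at most $r+1$ strongly connected components. It occurs whenever $T[B]$ is strongly connected. Using (5), we obtain
$$\Pr[TC(T)=B]=\pi(B)\Pr[T[B]\text{ is strongly connected}]\le\frac{\pi(I)}{\pi(S)}\,\pi(G)\Pr[Q_{G,r}].$$
For fixed $G$ and $r$, sum over $I$ using Lemma 7(c). The probability in the claim is then at most
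$$\sum_{r\ge0}O(\lambda^{-r/4})\sum_{G\in\mathcal G}\pi(G)\Pr[Q_{G,r}].$$
The event $Q_{G,r}$ is independent of whether $G$ is dominant. The inner sum is therefore the expected number of dominant members of $\mathcal G$ that have at most $r+1$ components. This number never exceeds $r+1$, and it is zero if no member of $\mathcal G$ is dominant. So the inner sum is at most $(r+1)h(\mathcal G)$. Since $\sum_r(r+1)\lambda^{-r/4}$ converges, the claim follows.

*Claim 3: $h(\mathcal G)=O(h(\mathcal C))$.*

For $G\in\mathcal G$, put $S=\phi(G)$ and $r=\lfloor\log_\lambda(\pi(S)/\pi(G))\rfloor$. By (6), $r\ge|G\setminus S|$. Let
$$\mathcal C_{S,r}=\{D\in\mathcal C:|D|>|S|+r\}.$$
Every $D\in\mathcal C_{S,r}$ strictly contains $G$. Indeed, $|D|>|G|$, and if $G\not\subseteq D$, then Lemma 7(b) would give
$$r\ge|G\setminus S|+|D\setminus G|\ge|D|-|S|>r.$$

Consider two events:

- $E_G$: there is no $D\in\mathcal C_{S,r}$ such that $D\setminus G$ dominates $A\setminus D$;
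- $F_{S,r}$: there is no $D\in\mathcal C_{S,r}$ such that $D\setminus S$ dominates $A\setminus D$.

Since $S\subseteq G$, we have $E_G\subseteq F_{S,r}$. If $G$ is the largest dominant member of $\mathcal G$, then $E_G$ occurs, as otherwise a larger set $D\in\mathcal C\subseteq\mathcal G$ would be dominant. The event $E_G$ depends only on edges inside $A\setminus G$. Hence
$$\Pr[G\text{ is the largest dominant member of }\mathcal G]\le\pi(G)\Pr[E_G]\le\pi(G)\Pr[F_{S,r}].$$
Grouping the sets $G$ by $(S,r)$ and using Lemma 7(c), we find that
$$h(\mathcal G)\le\sum_{r\ge0}O(\lambda^{-r/4})\sum_{S\in\mathcal C}\pi(S)\Pr[F_{S,r}].$$
All members of $\mathcal C_{S,r}$ contain $S$, so $F_{S,r}$ depends only on edges inside $A\setminus S$. The inner sum is thus the expected number of dominant $S\in\mathcal C$ for which $F_{S,r}$ occurs. The size of any such $S$ is within $r$ of the size of the largest dominant member of $\mathcal C$, so there are at most $r+1$ of them. The inner sum is therefore at most $(r+1)h(\mathcal C)$. This proves the claim and the theorem. ∎

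The theorem yields a sufficient condition that involves only the expected indegrees.

**Corollary 2.** *Let $T$ follow the independent model. Label the alternatives so that $d_1\le\dots\le d_n$, and put $\delta_k=d_1+\dots+d_k-\binom k2$. If $\sum_{k=1}^{n-1}e^{-\delta_k}\to0$, then $TC(T)=A$ with high probability.*

*Proof.* By (2), each cut of size $k$ has $\pi(B)\le e^{-\delta_k}$. A chain has at most one cut of each size, so $\rho\le\sum_ke^{-\delta_k}$. Now apply (3). ∎

A $p$-bounded matrix has $\delta_k\ge pk(n-k)$, so Corollary 2 already contains the theorem of Saile and Suksompong. It also covers their *gap model*, in which $p_{ij}=\frac12+(\frac12-p)\frac{j-i}{n-1}$. The average of $j-i$ over $i\le k<j$ is $n/2$, so in this model
$$\delta_k\ge k(n-k)\,\frac{n-2}{4(n-1)}\quad\text{for every }p\in[0,1/2].$$
The top cycle thus selects all alternatives with high probability even at $p=0$, as their experiments indicated.

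Finally, neither bound in Theorem 2 can be improved by more than a constant factor.

**Proposition 1.** *There are two sequences of matrices with $\mathcal E\to\infty$ such that $\Pr[TC(T)\ne A]$ equals $1/\mathcal E$ along the first and is $\Omega((\log\mathcal E)/\mathcal E)$ along the second.*

*Proof.* For the first distribution in Example 1, placing all of $\nu$ on one union of initial triangles gives $\mathcal E\le1/\varepsilon$. The failure probability is $\varepsilon$, so the lower bound in Theorem 2 is an equality.

In the uniform random model, $2^{1-n}\le\rho\le\sum_{k=1}^{n-1}2^{-k(n-k)}=O(2^{-n})$. Hence $\mathcal E=\Theta(2^n)$ by Lemma 4. On the other hand, some singleton is dominant with probability $n2^{1-n}$. ∎

## 5 Dependent Edges

In this section, we show that the threshold $1/n$ persists in the dependent model (Theorem 3). We then observe that it matters that the model conditions on all other edges (Proposition 2).

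**Theorem 3.** *Let $T$ follow the dependent model with parameter $p$. For every $0<x<1$,*
$$\Pr[TC(T)\ne A]\le\Gamma(x)\sum_{k=1}^{n-1}e^{-xpk(n-k)}.$$
*In particular, if $np\to\infty$, then $\Pr[TC(T)\ne A]\le e^{-(1-o(1))np}$.*

Without independence, the probability that a cut is dominant is no longer a product, and we cannot reduce to extreme matrices. Instead, we apply Lemma 3 to the random tournament itself.

*Proof.* Put $\theta=p/(1-p)$. By the definition of the model, if $U'$ is obtained from $U$ by reversing one edge, then $\Pr[T=U']\ge\theta\Pr[T=U]$.

Fix a cut $B$ of size $k$. Every tournament $U'$ arises in exactly one way from a tournament $U$ in which $B$ is dominant, by reversing a set $F$ of edges between $B$ and $A\setminus B$. Here $b_{U'}(B)=|F|$ and $\Pr[T=U']\ge\theta^{|F|}\Pr[T=U]$. Summing over $U$ and $F$ gives
$$\mathbb E\big[x^{b_T(B)}\big]\ge(1+x\theta)^{k(n-k)}\Pr[B\text{ is dominant}].$$
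By Lemma 3, the left sides sum to at most $\Gamma(x)$ over all $B$ of size $k$. Since $1+x\theta\ge1/(1-xp)\ge e^{xp}$, the union bound gives the first statement.

For fixed $x$ and $np\to\infty$, the bound is $O(e^{-xnp})$, by symmetry and because $k(n-k)\ge kn/2$ for $2\le k\le n/2$. As $x$ can be arbitrarily close to 1, the second statement follows. ∎

The dependent model includes $C_{n,p}$. By Corollary 1, the condition $np\to\infty$ cannot be weakened, and the exponent in Theorem 3 is asymptotically optimal when also $p\to0$.

**Proposition 2.** *Let $p=(\log n)/(4n)$. The edges can be oriented in a fixed order, with each orientation having probability at least $p$ conditionally on all earlier edges, so that $|TC(T)|=1$ with high probability.*

*Proof.* Let $L=\{1,\dots,\lceil\sqrt n\rceil\}$. First orient all edges not inside $L$ as in $C_{n,p}$. Each member of $L$ independently dominates $A\setminus L$ with probability at least $(1-p)^n=(1+o(1))n^{-1/4}$, so with high probability some member does. Let $v$ be the first such member, or $v=1$ if there is none. Now orient the edges inside $L$ by a Condorcet random model with parameter $p$ that ranks $v$ first. Then $v$ dominates the rest of $L$ with probability at least $1-p|L|\to1$. ∎

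## 6 Conclusion

For independent edges with probabilities in $[p,1-p]$, the Condorcet random model is the exact worst case for the top cycle. For independent edges with arbitrary probabilities, the top cycle selects all alternatives with high probability precisely when the energy diverges. The threshold $1/n$ also holds for dependent edges, as long as each edge satisfies the range condition given all the others.

Two questions seem natural. Theorem 1 uses the fact that the size of the top cycle is determined by the outdegrees. This fails for the uncovered set, and it would be interesting to find the worst $p$-bounded matrix for that tournament solution. In the dependent model, our bounds do not determine the worst-case probability at $p=c/n$ for fixed $c$, nor a distribution that attains it.

## A Appendix

### A.1 Proof of Lemma 1

We first show that a sum $X$ of independent signs with nonnegative means satisfies
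$$\Pr[X=s]\ge\Pr[X=-s]\quad\text{for all }s\ge0.\tag{7}$$
A sign with mean $\mu\ge0$ can be generated by setting it to $1$ with probability $\mu$ and tossing a fair coin otherwise. So $X$ is a mixture of variables $a+R$, where $a\ge0$ is an integer and $R$ is a sum of independent fair signs. For an integer $s\ge0$, the numbers $s-a$ and $-s-a$ have the same parity, and $|s-a|\le s+a$. The symmetry and unimodality of the binomial coefficients give $\Pr[R=s-a]\ge\Pr[R=-s-a]$, which proves (7).

Now let $X$ be the sum of the $\xi_i$ with nonnegative mean, and let $-Y$ be the sum of the rest. Then $X$ and $Y$ are independent, and both satisfy (7). We have $\sum_i\xi_i=X-Y$, while $\sum_i\xi'_i$ is distributed as $X+Y$.

Condition on $|X|=s$ and $|Y|=t$. If $st=0$, then $|X+Y|=|X-Y|$. Otherwise, $X$ and $Y$ are independently positive with probability at least $1/2$ each, so their signs agree with some probability $\beta\ge1/2$. The conditional expectation of $\psi(|X+Y|)-\psi(|X-Y|)$ is then
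$$(2\beta-1)\big(\psi(s+t)-\psi(|s-t|)\big)\ge0.$$
Averaging completes the proof. ∎

### A.2 Proof of Lemma 4

Fix an ordering of $A$. Let $D_k$ be the event that $B_k$ is dominant, and let $h=\Pr[D_1\cup\dots\cup D_{n-1}]$. Every chain of cuts consists of initial segments of some ordering, so $\rho$ is the maximum of $h$ over orderings.

For $k\le l$, the edges prescribed by both $D_k$ and $D_l$ are those from $B_k$ to $A\setminus B_l$. If both events have positive probability, it follows that
$$\Pr[D_k\cap D_l]=\pi(B_k)\pi(B_l)\kappa_{kl}.\tag{8}$$

Let $\nu$ be a probability vector for which $\sum_{k,l}\nu_k\nu_l\kappa_{kl}$ is finite. Then $\pi(B_k)>0$ on the support of $\nu$. Define
$$W=\sum_{k:\,\nu_k>0}\frac{\nu_k}{\pi(B_k)}\mathbf 1_{D_k}.$$
This variable has mean 1, and its second moment is $\sum_{k,l}\nu_k\nu_l\kappa_{kl}$ by (8). The Cauchy–Schwarz inequality gives $h\ge\Pr[W>0]\ge1/\mathbb E[W^2]$. Optimizing over $\nu$ and the ordering yields $\rho\ge1/\mathcal E$.

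For the other inequality, we may assume that $\rho>0$. Choose an ordering with $h=\rho$. On the event that some $D_k$ occurs, let $\tau$ be the smallest such $k$, and put $\nu_k=\Pr[\tau=k]/\rho$. The event $\{\tau=k\}$ is the intersection of $D_k$ with an event depending only on edges inside $B_k$. For $l\ge k$, those edges are independent of $D_k$ and $D_l$ jointly. So for $k\le l$ in the support of $\nu$, (8) gives
$$\Pr[D_l\mid\tau=k]=\Pr[D_l\mid D_k]=\pi(B_l)\kappa_{kl}.$$
Decomposing $D_l$ according to $\tau$ and dividing by $\rho\,\pi(B_l)$, we obtain $\sum_{k\le l}\nu_k\kappa_{kl}=1/\rho$ for every $l$ in the support. Hence
$$\mathcal E\le\sum_{k,l}\nu_k\nu_l\kappa_{kl}\le2\sum_l\nu_l\sum_{k\le l}\nu_k\kappa_{kl}=\frac2\rho.\qquad∎$$
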